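# Sparse SOS Relaxations of Chains on the Circle and the Breakup of KAM Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We study the sparse SOS (sum of squares) relaxation of Kojima and Muramatsu on chains of $n$ identical polynomial links, with nodes confined to the unit circle by a symmetric cone constraint. Suppose that the infinite chain has a ground state with Diophantine rotation number satisfying a twist condition. We prove that the error per link decays exponentially in the relaxation order $r$ if and only if this ground state fills an analytic KAM (Kolmogorov–Arnold–Moser) curve. The error per link is always $O(r^{-2})$. Under an additional hyperbolicity condition on the ground state, this rate is attained up to a logarithmic factor for infinitely many $r$. Finally, in every degree $d\ge2$, the link polynomials for which the total error grows linearly in $n$ at every fixed order form a set of positive Lebesgue measure.

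**Key words.**
Polynomial Optimization, Symmetric Cone, Sparse Sum of Squares, Convergence Rate, Finite Convergence, Aubry–Mather Theory, KAM Curve

## 1 Main result

Let $(\mathcal E,\circ)$ be a Euclidean Jordan algebra with inner product $\bullet$ and symmetric cone $\mathcal E_+$. As in [7], $\mathbb R[z]^2$ and $\mathcal E[z]^2$ denote sums of squares of real and $\mathcal E$-valued polynomials, and a subscript bounds the degree of the polynomials being squared. Fix $g\in\mathcal E[z]$, $z\in\mathbb R^2$, such that

$$\{z:g(z)\in\mathcal E_+\}=\{z:\|z\|=1\},\qquad \pm(1-\|z\|^2)\in\mathbb R[z]^2+g\bullet\mathcal E[z]^2. \tag{1}$$

One choice is $g(z)=((1,z),\|z\|^2-1)$, with $\mathcal E_+$ the product of a second-order cone and $\mathbb R_+$. For $f\in\mathbb R[z,z']$ consider the chain

$$\langle POP\rangle_n\qquad\text{minimize }\sum_{j=1}^n f(z_{j-1},z_j)\quad\text{subject to } g(z_j)\in\mathcal E_+\ \ (j=0,\dots,n),$$

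with optimal value $\zeta_n^*$. Put $r_g=\lceil\deg g/2\rceil$ and

$$\mathcal C_r(z,z')=\mathbb R[z,z']_r^2+g(z)\bullet\mathcal E[z,z']^2_{r-r_g}+g(z')\bullet\mathcal E[z,z']^2_{r-r_g}.$$

The sparse SOS relaxation of order $r$ [7, 9, 17] has the value

$$\zeta_{n,r}=\sup\Big\{\zeta:\ \sum_j f(z_{j-1},z_j)-\zeta\in\sum_j\mathcal C_r(z_{j-1},z_j)\Big\}.$$

Define the *total error* and the *error per link* by

$$G_{n,r}=\zeta^*_n-\zeta_{n,r},\qquad \Delta_r=\limsup_{n\to\infty}G_{n,r}/n.$$

Kojima and Muramatsu [7] proved that $G_{n,r}\to0$ for each fixed $n$. In their experiment, on a different chain with random coefficients, order 2 sufficed up to $n=1000$. The purpose of a sparse relaxation is to handle large $n$, so we ask how the order must grow with $n$. The answer depends on a phase transition of the infinite chain.

Write $\phi(x,y)=f(\cos x,\sin x,\cos y,\sin y)$, with partial derivatives $\phi_1,\phi_2,\phi_{12},\dots$, and let $\bar\zeta=\lim\zeta_n^*/n$. A *ground state* with *rotation number* $\omega$ is given by a nondecreasing, right-continuous *hull function* $X:\mathbb R\to\mathbb R$ such that

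$$X(\theta+1)=X(\theta)+2\pi,\qquad\int_0^1\phi(X(\theta),X(\theta+\omega))\,d\theta=\bar\zeta. \tag{2}$$

We use a twist condition and a Diophantine condition:

$$\begin{gathered}\text{some compact interval } I \text{ contains all } X(\theta+\omega)-X(\theta),\\ \text{and }\phi_{12}(x,y)<0\text{ whenever } y-x\in I;\end{gathered}\tag{3}$$

$$\operatorname{dist}(q\omega,\mathbb Z)\ge c_0q^{-\tau}\quad(q=1,2,\dots)\quad\text{for some }c_0>0,\ \tau\ge1. \tag{4}$$

Almost every $\omega$ satisfies (4). The critical point equations of the chain define an area-preserving map. If $X$ is analytic, the ground state fills an invariant KAM curve of this map. When the curve breaks up, $X$ acquires jumps and the ground state lies on a Cantor set [2, 11].

A simple example is the cubic link

$$\phi(x,y)=-\cos(y-x-a)-k\cos3x. \tag{5}$$

For every $k$ and every $\omega$ satisfying (4), there is an $a$ for which (2) and (3) hold. The hull function is analytic for small $k$ and has jumps for $k\ge2/3$. We verify this in Section 3.3.

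**Theorem 1** *Assume (1)–(4). The following are equivalent.*

*(a) The hull function $X$ is real analytic.*

*(b) There are $c,C>0$ such that $\Delta_r\le Ce^{-cr}$ for all large $r$.*

*(c) There is a $C$ such that $G_{n,r}\le C$ whenever $n\ge2$ and $r\ge C\log n$.*

**Theorem 2** *Assume (1), and let $d\ge2$. Among the polynomials $f$ of degree at most $d$, those satisfying*

$$\liminf_{n\to\infty}G_{n,r}/n>0\quad\text{for every order } r$$

*contain a set of positive Lebesgue measure.*

For a problem of fixed size, convergence rates of sparse relaxations were obtained in [8], and the optimal worst-case rate of dense relaxations in [4]. Exactness of sparse relaxations with matrix constraints is characterized in [13]. Theorem 1 is uniform in the size, and gives a necessary and sufficient condition on the individual link polynomial. Nie [12] proved that the dense hierarchy converges finitely for generic Archimedean problems of fixed size. Theorem 2 shows that the analogous statement for the sparse hierarchy, with an order independent of $n$, is false.

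Several ingredients are borrowed. The functions $u$ and $p$ below are the effective potentials of [5], closely related to the auxiliary functions of [16]. Our upper bounds use kernel smoothing and truncation of smooth squares, as in [3]. The main work is the implication (b) $\Rightarrow$ (a), which recovers an invariant curve from the optimal values of semidefinite programs.

Section 2 proves Theorem 1. Section 3 treats polynomial rates, Theorem 2 and example (5).

## 2 Proof

### 2.1 Potentials and ground states

The letters $c,C$ denote positive constants that depend only on the fixed data and may change from line to line. Trigonometric polynomials are real, and "degree at most $N$" refers to each variable unless we say "total degree". We write $\|R\|_1$ for the sum of the absolute values of the Fourier coefficients of $R$, and $\operatorname{osc}\phi=\max\phi-\min\phi$.

Cutting and joining chains gives $\zeta^*_{n+m}\ge\zeta_n^*+\zeta_m^*$ and $\zeta^*_{n+m+1}\le\zeta_n^*+\zeta_m^*+\max\phi$. Hence $\bar\zeta$ exists and

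$$n\bar\zeta-\operatorname{osc}\phi\le\zeta^*_n\le n\bar\zeta. \tag{6}$$

Let $u(y)$ be the infimum of $\sum_{j=1}^n(\phi(x_{j-1},x_j)-\bar\zeta)$ over all $n\ge1$ and all chains ending at $x_n=y$. Then $u$ is finite, periodic and Lipschitz, and

$$H(x,y):=\phi(x,y)-\bar\zeta+u(x)-u(y)\ge0. \tag{7}$$

Let $\gamma_N\ge0$ be the least number for which some trigonometric polynomial $p_N$ of degree at most $N$ satisfies

$$h_N(x,y):=\phi(x,y)-\bar\zeta+\gamma_N+p_N(x)-p_N(y)\ge0. \tag{8}$$

Taking $p_N=0$ shows $\gamma_N\le\operatorname{osc}\phi$. So (8) forces $\operatorname{osc}p_N\le2\operatorname{osc}\phi$, and the minimum is attained.

**Lemma 3**

1. *$G_{n,r}\ge n\gamma_{2r}-\operatorname{osc}\phi$.*
2. *There is an $r_0$, depending only on $f$ and $g$, with the following property. Suppose that $\phi-\bar\zeta+p(x)-p(y)=\sum_l s_l^2+R$, where $p$, $s_l$ and $R$ have degree at most $N$. Then $G_{n,r}\le(n+1)\|R\|_1+\operatorname{osc}\phi$ for $r\ge2N+r_0$.*

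*Proof:* 1. On the torus, a feasible $\zeta$ gives $\sum_j\phi(x_{j-1},x_j)-\zeta=\sum_jF_j(x_{j-1},x_j)$ with $F_j\ge0$ of degree at most $2r$. Comparing Fourier coefficients yields

$$F_j(x,y)=\phi(x,y)+a_j(x)-a_{j+1}(y)-c_j,\qquad a_1=a_{n+1}=0,\qquad\textstyle\sum_jc_j=\zeta .$$

Averaging over $j$ shows $\zeta/n\le\bar\zeta-\gamma_{2r}$. Now use (6).

2. Since $2+2\cos t=(1+\cos t)^2+\sin^2t$, the function $\|R\|_1+R$ is a sum of squares of polynomials of degree at most $N$. So is $\phi-\zeta+p(x)-p(y)$, where $\zeta=\bar\zeta-\|R\|_1$. By the Fejér–Riesz theorem, so are $\max p-p$ and $p-\min p$.

Lift these identities to $\mathbb R[z,z']$. The discrepancies vanish on the torus, so division writes them as $(1-\|z\|^2)b+(1-\|z'\|^2)b'$ without increasing the degree. Write $b,b'$ as differences of sums of squares and apply (1). This puts all three lifts in $\mathcal C_{2N+r_0}$.

Sum over the links, and add $\max p-p(x_0)$ and $p(x_n)-\min p$. We get $\zeta_{n,r}\ge n\zeta-\operatorname{osc}p$. Finally $\operatorname{osc}p\le\max\phi-\zeta$, and (6) gives the claim. □

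For the rest of Section 2 assume (2)–(4). The function $H(X(\theta),X(\theta+\omega))$ is nonnegative and right-continuous with integral zero, so it vanishes. Thus each sequence $x_i=X(\theta+i\omega)$, and each corresponding sequence of left limits, satisfies

$$H(x_i,x_{i+1})=0,\qquad\phi_2(x_{i-1},x_i)+\phi_1(x_i,x_{i+1})=0. \tag{9}$$

The second equation holds because $x_i$ minimizes $H(x_{i-1},\cdot)+H(\cdot,x_{i+1})$.

Any two such sequences are ordered, and their differences $d_i\ge0$ satisfy

$$\alpha_id_{i-1}+\alpha_{i+1}d_{i+1}=\kappa_id_i. \tag{10}$$

Here $\alpha_i$ is an average of $-\phi_{12}$ along a segment, and $\kappa_i$ is a sum of such averages of $\phi_{22}$ and $\phi_{11}$. By (3), $\alpha_i\ge c$, so $d_{i\pm1}\le\Lambda d_i$ for a constant $\Lambda$. In particular $X$ is strictly increasing: otherwise it would be constant on an interval and on all translates of that interval by $\mathbb Z+\omega\mathbb Z$.

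Let $A$ be the closure of $X(\mathbb R)$. The rule $x_i\mapsto x_{i+1}$ defines an increasing bi-Lipschitz bijection $T$ of $A$ that commutes with translation by $2\pi$. The set $A$ has no isolated points, and every backward orbit is dense in $A$ modulo $2\pi$. For $x\in A$ put

$$\xi(x)=-\phi_1(x,Tx)=\phi_2(T^{-1}x,x). \tag{11}$$

An *$A$-interval* is an interval $J=[x,x']$ with endpoints $x<x'$ in $A$. Its image is $TJ=[Tx,Tx']$, and its *slope* is $\sigma(J)=|TJ|/|J|\in[\Lambda^{-1},\Lambda]$. We call $A$-intervals *disjoint* if their interiors are disjoint modulo $2\pi$. Let $\delta(q)\le2\pi/q$ be the supremum of those $t$ for which there are $q$ disjoint $A$-intervals of length at least $t$.

Let $q_j$ be the denominators of the convergents of $\omega$, and let $\eta_j=\operatorname{dist}(q_j\omega,\mathbb Z)$. For $j\ge2$,

$$\frac1{2q_{j+1}}<\eta_j<\frac1{q_{j+1}},\qquad\operatorname{dist}(i\omega,\mathbb Z)\ge\eta_{j-1}>\eta_j\quad(0<i<q_j). \tag{12}$$

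Also $q_j\ge2^{(j-1)/2}$, and (4) gives $q_{j+1}\le Cq_j^\tau$.

### 2.2 Proof of Theorem 1

Let $\epsilon_N=\max_{x\in A}h_N(x,Tx)$. We need two lemmas.

**Lemma 4**

1. *$\epsilon_N\le q_j\gamma_N+CN\delta(q_j)$ for all $j\ge2$. In particular, $\epsilon_N\le CN\gamma_N^{1/(\tau+1)}$.*
2. *Suppose that $\epsilon_N\le N^{-2}$. Then $|p_N'-\xi|\le C\sqrt{\epsilon_N}$ on $A$. Moreover, any $A$-intervals $J,J'$ contained in an interval of length $\ell$ satisfy*
$$\Big|\log\frac{\sigma(J)}{\sigma(J')}\Big|\le C\min\{1,N\ell\}+\frac{C\sqrt{\epsilon_N}}{\min\{|J|,|J'|\}}. \tag{13}$$

**Lemma 5** *If $\gamma_N\le Ce^{-cN}$, then $\mathcal A=\{e^{ix}:x\in A\}$ has positive logarithmic capacity.*

They are proved in Sections 2.3 and 2.4.

*(a) implies (b) and (c).* The bound $d_{i\pm1}\le\Lambda d_i$ shows that the zero set of $X'$ is invariant under translation by $\omega$. Hence $X'>0$, $A=\mathbb R$, and $T$ is analytic. The functions $H(x+t,Tx)$ and $H(T^{-1}x,x+t)$ are nonnegative and vanish at $t=0$. Therefore $|u(x+t)-u(x)-\xi(x)t|\le Ct^2$. So $u'=\xi$, and $u$ and $H$ are analytic.

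A nonnegative real analytic function on a compact connected analytic surface is a finite sum of squares of real analytic functions [6]. Write $H=\sum_ls_l^2$, and truncate the Fourier series of $u$ and the $s_l$ at degree $N$. For large $N$, the resulting remainder $R$ has degree at most $2N$, and $\|R\|_1\le Ce^{-cN}$. Lemma 3 gives $G_{n,r}\le C(1+ne^{-cr})$ for all large $r$, which implies (b) and (c).

*Each of (b) and (c) implies (a).* By Lemma 3 and monotonicity in $N$, either statement gives $\gamma_N\le Ce^{-cN}$. By Lemma 4, $|p_N'-\xi|\le Ce^{-cN}$ on $A$.

We first find a point near which $\xi$ extends analytically. Write $p'_N(x)=P_N(e^{ix})$ with a Laurent polynomial $P_N$. By Lemma 5, the complement of $\mathcal A$ has a Green function $\Gamma$ with pole at infinity. Extend it by zero off the unbounded component. The Bernstein–Walsh inequality [14] bounds a polynomial of degree $m$ at $w$ by $e^{m\Gamma(w)}$ times its maximum modulus on $\mathcal A$. Thus

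$$|w^{N+1}(P_{N+1}-P_N)(w)|\le C\exp\big(-cN+(2N+2)\Gamma(w)\big).$$

By Kellogg's theorem [14], $\Gamma$ tends to zero at some point of $\mathcal A$. So $P_N$ converges uniformly on a disc around that point.

Let $U$ be the set of $x\in A$ near which $\xi$ is the restriction of a real analytic function. It is nonempty, periodic and relatively open. Near $x\in U$, the first equation in (11) and the implicit function theorem extend $T$ analytically. The derivative of the extension at $x$ is at least $\Lambda^{-1}$, since $x$ is not isolated in $A$. The second equation in (11) then shows that $Tx\in U$. Every backward orbit meets $U$, so $U=A$.

Thus $T$ has a unique analytic germ, with positive derivative, at every point of $A$. Modulo $2\pi$, cover $A$ by finitely many open intervals carrying increasing analytic extensions. All but finitely many components of the complement of $A$ have their closure in one of these intervals, and we extend $T$ over them accordingly. On each remaining component, interpolate between the two endpoint germs by a smooth increasing diffeomorphism.

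The result is a $C^\infty$ circle diffeomorphism with rotation number $\omega$ and closed invariant set $A$. By Denjoy's theorem all its orbits are dense. Hence $A=\mathbb R$, $T$ is analytic, and $X$ conjugates $T$ to a rotation. By the Herman–Yoccoz theorem [18], such a conjugacy is analytic when the diffeomorphism is analytic and its rotation number is Diophantine. This proves Theorem 1. □

### 2.3 Proof of Lemma 4

We drop the subscript $N$.

1. Let $x_0\in A$, $x_i=T^ix_0$ and $q=q_j$, and let $P$ be the integer nearest to $q\omega$. By (12), the $q$ intervals with endpoints $x_i$ and $x_{i+q}-2\pi P$, for $-q<i\le0$, are disjoint. Choose $i$ for which the length is at most $\delta(q)$. By Bernstein's inequality, $w=p-u$ has Lipschitz constant at most $CN$. By (7)–(9),

$$h(x_0,x_1)\le\sum_{l=i}^{i+q-1}h(x_l,x_{l+1})=q\gamma+w(x_i)-w(x_{i+q})\le q\gamma+CN\delta(q).$$

For the second bound, take $q_j\in[Q,CQ^\tau]$ with $Q=\max\{1,\gamma^{-1/(\tau+1)}\}$. If $\gamma=0$, let $j\to\infty$.

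2. Fix $x\in A$ and let $F(t)=p(x+t)-p(x)-\xi(x)t$. The functions $h(x+t,Tx)$ and $h(T^{-1}x,x+t)$ are nonnegative, and at most $\epsilon$ at $t=0$. By (11),

$$|F(t)|\le Ct^2+\epsilon\qquad(t\in\mathbb R). \tag{14}$$

Take a Schwartz function $\rho$ whose Fourier transform equals 1 on $[-1,1]$, and let $\rho_N(t)=N\rho(Nt)$. Then $p=p*\rho_N$. For $l=2,3$, convolution with $\rho_N^{(l)}$ annihilates affine functions. Hence (14) gives

$$|p^{(l)}(x+t)|=|F*\rho_N^{(l)}(t)|\le CN^{l-2}\qquad(|t|\le1/N). \tag{15}$$

Using (15) with $l=2$ and (14) at $t=\sqrt\epsilon$, we get $|p'(x)-\xi(x)|\le C\sqrt\epsilon$. If $\epsilon=0$, this follows from (14) directly.

Inequality (13) is trivial if $N\ell\ge1$. Otherwise let $x$ be an endpoint of $J$. Compute the difference quotient of $\xi$ over $J''\in\{J,J'\}$ in two ways, from (11) and from $p'$. By (15),

$$-\phi_{11}(x,Tx)-\phi_{12}(x,Tx)\,\sigma(J'')=p''(x)+O(N\ell)+O(\sqrt\epsilon/|J''|).$$

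Subtracting the two equations and using (3) gives (13). □

### 2.4 Proof of Lemma 5

Sets of positive length have positive capacity, so we may assume that $A$ has measure zero. Let $V(N)$ be $N$ times the measure, within one period, of the $1/N$-neighbourhood of $A$. Then $V(N)=o(N)$, and every family of disjoint $A$-intervals satisfies

$$\sum_J\min\{1,N|J|\}\le V(N). \tag{16}$$

Put

$$m_j=\inf_\theta\big(X(\theta+\eta_j)-X(\theta)\big)\in(0,2\pi\eta_j],\qquad L_j=\log(1/m_j).$$

We bound $L_j$ by a distortion argument of Denjoy type, in which (13) takes the place of smoothness.

Fix a large $j$, and write $q=q_j$, $\eta=\eta_j$, $m=m_j$. By Lemma 4 there is an $N=\lceil CL_j\rceil$ with $\sqrt{\epsilon_N}\le\min\{m^3,1/N\}$. For intervals of length at least $m$, the last terms in $q$ applications of (13) then add up to at most $Cqm^2\le Cm$. Let

$$J(\theta)=[X(\theta),X(\theta+\eta)],\qquad\hat J(\theta)=[X(\theta),X(\theta+\eta_{j-1})],\qquad D(\theta)=|J(\theta)|.$$

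By (12), the intervals $\hat J(\theta+i\omega)$, $0\le i<q$, are disjoint. Apply (13) to $J\subset\hat J$ along this orbit and use (16). This gives

$$\frac{D(\theta+i\omega)}{|\hat J(\theta+i\omega)|}\le Ce^{CV(N)}\frac{D(\theta)}{|\hat J(\theta)|}\qquad(0\le i<q),$$

and consequently

$$\sum_{i<q}D(\theta+i\omega)\le Ce^{CV(N)}D(\theta)/m_{j-1}. \tag{17}$$

Choose $\theta_0$ with $\log D(\theta_0)\le\log m+\eta$. For $t\in\mathbb Z$ put $\theta_t=\theta_0+tq\omega$ and $b_t=\log D(\theta_t)$. Then

$$b_{t+1}-b_t=\sum_{i<q}\log\sigma\big(J(\theta_t+i\omega)\big).$$

Modulo $2\pi$, the intervals $J(\theta_t+i\omega)$ and $J(\theta_{t-1}+i\omega)$ are adjacent. Apply (13) to them, and sum over $i$ once with (16) and once with (17). We obtain

$$|b_{t+1}-2b_t+b_{t-1}|\le\min\big\{\log B-1,\ M(e^{b_t}+e^{b_{t-1}})\big\}, \tag{18}$$

where $B=Ce^{CV(N)}\ge e^4$ and $M=NB/m_{j-1}\ge1$.

We claim that $MBm>\eta^2/12$. Suppose not. Since every $b_t\ge\log m$, we have $b_0-b_{-1}\le\eta$, and the first bound in (18) gives $e^{b_{-1}}\le Bm$. Assume inductively that $e^{b_t}\le Bm$ for $-1\le t<t'$, where $1\le t'\le2/\eta$. The second bound in (18) gives

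$$b_{t+1}-b_t\le\eta+(2/\eta)\,2MBm\le4\eta/3\qquad(0\le t<t').$$

So $b_{t'}\le\log m+4$, and the induction continues. The intervals $J(\theta_t)$, $0\le t\le2/\eta$, cover the circle. Hence $2\pi\le3Bm/\eta\le\eta/4$, a contradiction.

The claim says that $m_j\ge\eta_j^2m_{j-1}/(12NB^2)$. Since $\log(12NB^2)=o(L_j)$, for large $j$ we have

$$L_j\le1.1\,\big(L_{j-1}+2\log(1/\eta_j)\big).$$

By (4) it follows that $L_j\le C(1.1)^j\log q_j$.

If $\operatorname{dist}(\theta-\theta',\mathbb Z)\ge\eta_j$, then $|e^{iX(\theta)}-e^{iX(\theta')}|\ge cm_j$. Therefore

$$\int_0^1\!\!\int_0^1\log\frac1{|e^{iX(\theta)}-e^{iX(\theta')}|}\,d\theta\,d\theta'\le C+C\sum_j\eta_{j-1}L_j\le C+C\sum_j\frac{(1.1)^j\log q_j}{q_j}<\infty.$$

Thus $\mathcal A$ carries a probability measure of finite logarithmic energy. □

## 3 Polynomial rates and failure of finite convergence

### 3.1 The rate $r^{-2}$

**Theorem 6** *Assume (1).*

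1. *For every $f$, $G_{n,r}\le C(1+n/r^2)$ for all $n$ and all large $r$. In particular $\Delta_r=O(r^{-2})$.*
2. *Assume also (2)–(4) and the hyperbolicity condition*
$$(\phi_{22}+\phi_{12})(T^{-1}x,x)+(\phi_{11}+\phi_{12})(x,Tx)>0\qquad(x\in A). \tag{19}$$
*Then $\Delta_r\ge c\,r^{-2}(\log r)^{-\tau}$ for infinitely many $r$.*

The covering argument below follows MacKay [10]. The comparison of slopes quantifies the irregularity of hyperbolic Aubry–Mather sets studied by Arnaud [1].

*Proof:* 1. Let $K$ be the Fejér–Korovkin kernel of degree $N$. It is an even sum of squares with mean 1, and $0\le1-\hat K(l)\le Cl^2/N^2$. The convolution of $H$ with $K(x)K(y)$ is a sum of squares of polynomials of degree at most $N$, because its Gram matrix is an integral of positive semidefinite matrices. Apply Lemma 3 with $p=u*K$ and $R=\phi-\phi*(K\otimes K)$, for which $\|R\|_1=O(N^{-2})$.

2. By (10) and (19), there are $\delta_0>0$ and $\lambda>1$ such that

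$$|J|\le\delta_0\ \Longrightarrow\ \max\{|TJ|,|T^{-1}J|\}\ge\lambda|J|. \tag{20}$$

Once this growth starts in one direction, it continues until the length exceeds $\delta_0$. So if $|T^iJ|\le\delta_0$ for all $|i|\le l$, then $|J|\le\delta_0\lambda^{-l}$.

Cut $\mathbb R/\mathbb Z$ at finitely many points so that $X$ varies by at most $\delta_0$ on each open arc. Cut also at their translates by $i\omega$, $|i|\le l$. This covers one period of $A$ by $O(l)$ intervals of length at most $\delta_0\lambda^{-l}$. Hence $A$ has measure zero.

Call the closure of a component of $\mathbb R\setminus A$ a *gap*, and count gaps modulo $2\pi$. The map $T$ permutes the gaps without cycles, so lengths tend to zero at both ends of each orbit. By (20), the longest gap of each orbit is longer than $\delta_0$. Thus there are finitely many orbits. By (20) again, all but finitely many gaps $J$ are of one of two kinds:

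- *expanding*: $|TJ|\ge\lambda|J|$ and $|T^{-1}J|\le|J|/\lambda$;
- *contracting*: $|TJ|\le|J|/\lambda$ and $|T^{-1}J|\ge\lambda|J|$.

It follows that the gaps shorter than $t$ have total length at most $Ct$, and that $O(\log(1/t))$ gaps are longer than $t$. So each $A$-interval $J$ of length at most $2\pi$ contains a gap of length at least $c|J|$, and $\delta(q)\le Ce^{-cq}$. Apply Lemma 4 with the first $q_j$ exceeding a large multiple of $\log N$. For large $N$ this gives

$$\epsilon_N\le C(\log N)^\tau\gamma_N+N^{-3}. \tag{21}$$

For large $j$, choose $J=[X(\theta),X(\theta+\eta_j)]$ with $|J|\le\lambda^{1/2}m_j$. Then $|T^{\pm1}J|\ge\lambda^{-1/2}|J|$. If the expanding gaps in $J$ have total length $\ell_+$, then

$$\lambda^{-1/2}|J|\le|TJ|\le\Lambda\ell_++|J|/\lambda,$$

so $\ell_+\ge c|J|$. The same argument with $T^{-1}$ applies to the contracting gaps. Therefore $J$ contains one gap of each kind with length at least $c|J|$. Their slopes differ by a factor of at least $\lambda^2$.

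Take $N=2\lfloor c_1/|J|\rfloor$, with $c_1$ so small that the first term in (13) is at most $\log\lambda$. Then either $\epsilon_N>N^{-2}$, or (13) forces $\sqrt{\epsilon_N}\ge c|J|$. In both cases (21) gives $\gamma_N\ge cN^{-2}(\log N)^{-\tau}$. Lemma 3 finishes the proof. □

### 3.2 Proof of Theorem 2

We consider links $\phi=-\cos(y-x-a)+\psi(x,y)$, where $\psi$ is a trigonometric polynomial of total degree at most $d$. Choose a smooth even function $W$ on $\mathbb R$ that equals $-\cos t$ for $|t|\le2\pi/5$ and has $W''$ between two positive constants. Put

$$L_a(x,y)=W(y-x-a)+\psi(x,y).$$

If $\psi_{12}$ is small, then $-\partial_1\partial_2L_a$ lies between two positive constants.

Let $\beta_a(\omega)$ be the least asymptotic mean of $L_a(x_i,x_{i+1})$ over real sequences with $x_n/(2\pi n)\to\omega$. We use the following facts from Aubry–Mather theory [2, 11]. The function $\beta_a(\omega)$ is continuous in $(a,\omega)$ and strictly convex in $\omega$. For irrational $\omega$ it equals $\int_0^1L_a(X(\theta),X(\theta+\omega))\,d\theta$ for some hull function $X$.

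Jensen's inequality gives

$$|\beta_a(\omega)-W(2\pi\omega-a)|\le\|\psi\|_1. \tag{22}$$

Hence the minimizer $\omega(a)$ of $\beta_a$ is continuous in $a$ and takes every real value.

**Lemma 7** *Let $\mathcal D$ be the set of $\omega$ satisfying (4) with fixed $c_0,\tau$. Let $\|\psi\|_1$ be sufficiently small in terms of $c_0,\tau,d$, and put $S=\{a:\omega(a)\in\mathcal D\}$.*

1. *For $a\in S$, conditions (2) and (3) hold with $\omega=\omega(a)$, an analytic $X$, and $I=[a-\pi/3,a+\pi/3]$.*
2. *If $\mathcal D$ has positive measure, so does $S$.*

*Proof:* 1. By (22), $2\pi\omega-a$ is small. The analytic invariant curve theorem of Moser [15] therefore provides an analytic hull function $X$, with $X'$ close to $2\pi$, for which the sequences $X(\theta+i\omega)$ solve the critical point equations of $L_a$. The required smallness is uniform in $a\in S$.

Define $T$ and $\xi$ as before, and let $U'=\xi$, so that $U(x+2\pi)=U(x)+b$ for a constant $b$. The function $L_a+U(x)-U(y)$ has a constant value $e$ on the graph of $T$. Its $y$-derivative is $\partial_2L_a(x,y)-\partial_2L_a(T^{-1}y,y)$. Hence

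$$c(y-Tx)^2\le L_a(x,y)-e+U(x)-U(y)\le C(y-Tx)^2. \tag{23}$$

It follows that $0\le\beta_a(\omega')-e-b\omega'\le C(\omega'-\omega)^2$. Since $\omega$ minimizes $\beta_a$, we get $b=0$.

Now $\phi-e+U(x)-U(y)$ is a function on the torus. It is nonnegative for $|y-x-a|\le\pi/3$ by (23). It is positive elsewhere, because $e+1$, $\psi$ and $U'$ are small. It vanishes on the graph of $T$. Thus $e=\bar\zeta$, which proves part 1.

2. Fix $a\in S$, and write $x=X(\theta)$ and $y=X(\theta+\omega+t)$. For $a'$ near $a$ we have $L_{a'}-L_a=(a'-a)\chi(\theta,t)$. The function $\chi$ is Lipschitz in $t$, and every derivative of the periodic function $\chi(\cdot,0)$ is bounded, uniformly in $a'$. By (4), Fourier series give

$$\chi(\theta,0)=\bar\chi+w(\theta+\omega)-w(\theta)$$

with a constant $\bar\chi$ and a uniformly Lipschitz periodic $w$.

Up to terms that telescope along sequences, $L_{a'}-e-(a'-a)\bar\chi$ therefore vanishes for $t=0$. By (23) it is always at least

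$$ct^2-C|a'-a||t|\ \ge\ \tfrac c2t^2-C'(a'-a)^2.$$

Averaging gives $\beta_{a'}(\omega')-\beta_{a'}(\omega)\ge\frac c2(\omega'-\omega)^2-C'(a'-a)^2$. Hence $|\omega(a')-\omega(a)|\le C|a'-a|$.

A map that is Lipschitz at every point of a null set sends that set to a null set. Since $\omega(S)=\mathcal D$, the closed set $S$ is not null. □

**Lemma 8** *Let $\psi=\psi(x)$ be a nonconstant trigonometric polynomial. Let $u$ be entire, $2\pi$-periodic and real on $\mathbb R$, and suppose that*

$$H(x,y)=-\cos(y-x-a)+\psi(x)-e+u(x)-u(y)\ge0\quad\text{on }\mathbb R^2.$$

*Then the zero set of $H$ in the strip $|y-x-a|\le\pi/3$ cannot project onto both coordinate axes.*

*Proof:* Suppose that it does. Put $v=u+\psi$ and $t=y-x-a$. The gradient of $H$ vanishes at its zeros, so $\sin t=v'(x)=u'(y)$ there. The zero set in the strip is thus the graph of a diffeomorphism $T$, with

$$Tx=x+a+\arcsin v'(x),\qquad T^{-1}y=y-a-\arcsin u'(y).$$

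Continue $t(x)=\arcsin v'(x)$ along loops in the complement of the discrete set $\{v'=\pm1\}\subset\mathbb C$. The identity $H(x,x+a+t(x))=0$ persists. If $t$ returned as $\pi-t$ modulo $2\pi$, subtracting the two identities would give

$$u(x+a+\pi-t(x))=u(Tx)+2\cos t(x)\ge u(Tx)+1\qquad(x\in\mathbb R).$$

This is impossible when $Tx$ maximizes $u$.

So $\cos t(x)$ is single valued, and it is entire because its square is $1-v'^2$. Then $e^{it}=\cos t+iv'$ is entire and has no zeros. Hence $t$ and $T$ are entire.

For $T^{-1}$, a change of branch would likewise produce, for every real $x$, a real $x'$ with $v(x')\le v(x)-1$. So $T^{-1}$ is entire too. An automorphism of $\mathbb C$ that commutes with translation by $2\pi$ is a translation. Thus $u'$ and $v'$ are equal constants, and $\psi'=0$, a contradiction. □

We can now prove Theorem 2. Fix $\mathcal D$ of positive measure, for instance with $c_0=1/10$ and $\tau=2$. Fix $\psi_0=k\cos x$ with $k>0$ small. We claim that, for all $\psi$ near $\psi_0$ and all $a\in S=S(\psi)$, every $\gamma_N$ is positive.

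Suppose that $\gamma_N=0$. Since $A=\mathbb R$, Lemma 4 gives $u'=\xi=p_N'$. So $u$ is a trigonometric polynomial, say of degree $N'$. View $H$ as a Laurent polynomial in $Z=e^{ix}$ and $Y=e^{iy}$. It vanishes with its gradient at infinitely many points, so it has a factor $F^2$ with $F$ not a monomial.

If $N'>d$, the Newton polygon of $H$ has vertices $(\pm N',0)$ and $(0,\pm N')$, and no other exponent of $H$ lies on its boundary. Every initial form of $H$ is then a monomial or a binomial $c'Z^{\pm N'}+c''Y^{\pm N'}$, and is square-free up to monomial factors. But the initial form of $H$ in the direction of an edge of the Newton polygon of $F$ has a non-monomial square factor. Hence $N'\le d$.

If the claim failed, we would have $\psi_l\to\psi_0$ with numbers $a_l$ and potentials $u_l$ of degree at most $d$ and bounded oscillation. Normalize $u_l(0)=0$, reduce $a_l$ modulo $2\pi$, and pass to a convergent subsequence. The zero sets in the strip project onto both axes, and by compactness so does that of the limit. This contradicts Lemma 8 and proves the claim.

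Each $\gamma_N$ is continuous in $\phi$, so $\{\phi:\gamma_N>0\text{ for all }N\}$ is a Borel set. By the claim and Lemma 7, its preimage under $(a,\psi)\mapsto-\cos(y-x-a)+\psi$ has positive measure. For fixed $a$ this map is a translation of the space of trigonometric polynomials of total degree at most $d$. By Fubini's theorem the set itself has positive measure. So does its preimage under the linear surjection $f\mapsto\phi$. Part 1 of Lemma 3 completes the proof. □

### 3.3 The example

**Corollary 9** *Assume (1), and let $\omega$ satisfy (4). For each $k>0$ there is an $a$ such that the link (5) satisfies (2) and (3), and:*

1. *if $k$ is sufficiently small, then $0<\limsup_r\Delta_r^{1/r}<1$;*
2. *if $k\ge2/3$, then $\Delta_r=O(r^{-2})$, and $\Delta_r\ge c\,r^{-2}(\log r)^{-\tau}$ for infinitely many $r$.*

*Proof:* Take $\psi=-k\cos3x$ and choose $a$ with $\omega(a)=\omega$. Shifting all nodes after a given link by a multiple of $2\pi/3$ changes the cost of that link only. For both $\phi$ and $L_a$, such shifts lower the cost until $|x_{i+1}-x_i-a|\le\pi/3$ for all $i$, and in this range the two costs agree. So $\bar\zeta=\beta_a(\omega)$, and a minimizing hull function of $L_a$ has its steps in this range. This gives (2) and (3).

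For small $k$, Lemma 7 and Theorem 1 give the upper bound in part 1. If $\Delta_r^{1/r}\to0$, Lemmas 3 and 4 show that $p_N'\to u'$ on $\mathbb R$ faster than any exponential. Then $u$ is entire, contrary to Lemma 8.

Let $k\ge2/3$. Each $x\in A$ minimizes $\phi(T^{-1}x,\cdot)+\phi(\cdot,Tx)$. The first and second order conditions give $3k|\sin3x|\le\sqrt3$ and $9k\cos3x\ge-2$. Together they force $\cos3x\ge1/2$. The left side of (19) equals $9k\cos3x$, so Theorem 6 applies. □

## 4 Concluding remarks

Consider the order needed to keep the total error in Corollary 9 bounded. For small $k$, order $O(\log n)$ suffices. For $k\ge2/3$, order $O(\sqrt n)$ suffices, and order $n^{1/2-o(1)}$ is necessary for infinitely many $n$. The degree, the constraints and the sparsity pattern are the same in both cases.

The lower bounds use only that the terms of a certificate are polynomials of degree at most $2r$ in two consecutive nodes, nonnegative on the torus. They therefore hold for every description of the circle by symmetric cones. They also survive the addition of redundant constraints or products of constraints within a link.

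We have not treated rational or Liouville rotation numbers, nodes of higher dimension, or the random links used in [7]. When $X$ is not analytic, Theorem 1 excludes exponential convergence, but we proved a polynomial lower bound only under (19). We do not know whether intermediate rates occur.

## References

[1] M.-C. Arnaud, "The link between the shape of the irrational Aubry–Mather sets and their Lyapunov exponents", *Annals of Mathematics*, **174** (2011) 1571–1601.

[2] S. Aubry and P. Y. Le Daeron, "The discrete Frenkel–Kontorova model and its extensions I", *Physica D*, **8** (1983) 381–422.

[3] F. Bach and A. Rudi, "Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials", *SIAM Journal on Optimization*, **33** (2023) 2137–2159.

[4] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, "Optimal degree bounds for sum-of-squares representations", arXiv:2610.24638 (2026).

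[5] W. Chou and R. B. Griffiths, "Ground states of one-dimensional systems using effective potentials", *Physical Review B*, **34** (1986) 6219–6234.

[6] P. Jaworski, "Positive definite analytic functions and vector bundles", *Bull. Acad. Polon. Sci. Sér. Sci. Math.*, **30** (1982) 501–506.

[7] M. Kojima and M. Muramatsu, "A note on sparse SOS and SDP relaxations for polynomial optimization problems over symmetric cones", Research Report B-421, Tokyo Institute of Technology (2006, revised 2007).

[8] M. Korda, V. Magron and R. Ríos-Zertuche, "Convergence rates for sums-of-squares hierarchies with correlative sparsity", *Mathematical Programming*, **209** (2025) 435–473.

[9] J. B. Lasserre, "Convergent SDP-relaxations in polynomial optimization with sparsity", *SIAM Journal on Optimization*, **17** (2006) 822–843.

[10] R. S. MacKay, "Hyperbolic cantori have dimension zero", *Journal of Physics A*, **20** (1987) L559–L561.

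[11] J. N. Mather and G. Forni, "Action minimizing orbits in Hamiltonian systems", in Lecture Notes in Mathematics 1589, Springer, 1994, 92–186.

[12] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy", *Mathematical Programming*, **146** (2014) 97–121.

[13] J. Nie, Z. Qu, X. Tang and L. Zhang, "Sparse polynomial optimization with matrix constraints", arXiv:2411.18820 (2024).

[14] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[15] C. L. Siegel and J. K. Moser, *Lectures on Celestial Mechanics*, Springer, 1971, §§32–33.

[16] I. Tobasco, D. Goluskin and C. R. Doering, "Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems", *Physics Letters A*, **382** (2018) 382–386.

[17] H. Waki, S. Kim, M. Kojima and M. Muramatsu, "Sums of squares and semidefinite programming relaxations for polynomial optimization problems with structured sparsity", *SIAM Journal on Optimization*, **17** (2006) 218–242.

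[18] J.-C. Yoccoz, "Conjugaison différentiable des difféomorphismes du cercle dont le nombre de rotation vérifie une condition diophantienne", *Ann. Sci. École Norm. Sup.*, **17** (1984) 333–359.
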